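\documentclass{amsart}
\usepackage{amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\pE}{\operatorname{\widetilde{\mathsf{E}}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\vp}{\varepsilon}
\newcommand{\stars}{\begin{center}***\end{center}}
\numberwithin{equation}{section}

\begin{document}

\title{Local and global additive decompositions of norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $1\le p<\infty$, $p\ne2$, and $2\le k\le n$. Consider the $n$-dimensional real normed spaces all of whose $k$-dimensional subspaces embed isometrically into $L_p$. We show that the worst distortion needed to embed such a space into $L_p$ lies between two positive powers of $n/k$, up to factors depending only on $p$. Hence it stays bounded if and only if $n/k$ does. The applications are: (i) for no $p\ne2$ and no $k$ is there an analogue of the Jordan--von Neumann theorem, even up to isomorphism; (ii) convex bodies whose $k$-dimensional projections are all zonoids can be at distance at least $c(n/k)^{1/122}$ from every zonoid, whereas for origin-symmetric bodies this distance is at most $C\sqrt{n/k}$. For the latter bound we prove that a normed space has cotype $2$ if its subspaces of dimension at most three embed isometrically into $L_1$.
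\end{abstract}

\maketitle

\section{Main result and discussion}

All spaces below are real, and all embeddings are linear. Fix $p\in[1,\infty)$. By an \emph{additive decomposition with exponent $p$} of the norm of a finite-dimensional space $E$ we mean a representation
\begin{equation}\label{eq:dec}
\|x\|^p=\int_{E^*}|\ell(x)|^p\,\mu(\dd\ell),\qquad x\in E,
\end{equation}
with a nonnegative Borel measure $\mu$. One exists exactly when $E$ embeds isometrically into $L_p$. Call a normed space \emph{$(p,k)$-decomposable} if each of its subspaces of dimension at most $k$ has such a decomposition.

Every normed space is $(1,2)$-decomposable \cite{lind}, and Pinelis \cite{pinelis} gave a formula for the measures involved. On the other hand, a $(2,2)$-decomposable space is an inner product space, by the Jordan--von Neumann theorem \cite{JvN}. We ask how large $k$ must be, for $p\ne2$, before the decompositions on subspaces force an approximate decomposition on the whole space.

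For a finite-dimensional normed space $V$, let $c_p(V)$ be the infimum of all $D$ for which some linear $T\colon V\to L_p$ satisfies $\|x\|\le\|Tx\|\le D\|x\|$ on $V$. Put
\[
D_p(n,k):=\sup\{c_p(V)\colon \dim V=n,\ V\text{ is $(p,k)$-decomposable}\}.
\]
The letters $c$ and $C$ stand for positive constants that may change from line to line and depend only on the exponent ($p$ or $q$) under consideration. Euclidean norms and inner products are written as $|x|$ and $x\cdot y$.

\begin{theorem}\label{th:main}
Let $p\in[1,\infty)\setminus\{2\}$ and $\gamma:=|1/p-1/2|/(45+16p)$. Then, whenever $2\le k\le n$,
\begin{equation}\label{eq:main}
c\,(n/k)^{\gamma}\le D_p(n,k)\le C\,(n/k)^{1/\min(p,2)}.
\end{equation}
If $p<2$, there is even an $n$-dimensional $(p,k)$-decomposable space $V$ with $c_1(V)\ge c\,(n/k)^\gamma$.
\end{theorem}

\noindent In particular, for each $D$ there is a $\delta>0$ such that, for all large $n$, some $n$-dimensional space has $c_p(V)>D$ although all its subspaces of dimension at most $\delta n$ are exactly isometric to subspaces of $L_p$.

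The norms giving the lower bound will be defined by a formula like \eqref{eq:dec}, but with signed weights. For $z\in\{-1,1\}^n$ and $S\subseteq[n]:=\{1,\dots,n\}$, write $z^S:=\prod_{j\in S}z_j$. A \emph{pseudo-expectation of order $d$} is a linear functional $\pE$ on the real functions of $z\in\{-1,1\}^n$ such that
\[
\pE1=1,\qquad |\pE z^S|\le1\ \text{ for all }S,\qquad \pE g^2\ge0\ \text{ for all polynomials $g$ of degree}\le d.
\]
A nonnegative function of at most $d$ coordinates is the square of such a polynomial. So, on the functions of any given $d$ coordinates, $\pE$ is a true expectation.

We need three lemmas. The first says that a little noise makes $\pE$ nearly positive on the functions of any $k$ linear forms.

\begin{lemma}\label{lem:smooth}
For each $k\ge2$ there is a rotation-invariant probability density $f$ on $\R^k$ with the following properties.
\begin{enumerate}
\item[(i)] $\int|t_1|^pf(t)\,\dd t\le Ck^{p/2}$ for each $p\in[1,\infty)$.
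\item[(ii)] If $\pE$ is a pseudo-expectation of order $d\ge1$ and $L\colon\R^n\to\R^k$ is a linear map whose Euclidean operator norm satisfies $12\sqrt n\,\|L\|\le d$, then
\[
\pE f(t-Lz)\ge-\tfrac12f(t)\qquad\text{for all }t\in\R^k.
\]
\end{enumerate}
\end{lemma}

The second provides inequalities that hold for all vectors and are badly violated by a pseudo-expectation.

\begin{lemma}\label{lem:system}
Let $q=1$ or $2<q<\infty$. There are $c,C>0$ for which the following holds. Let $r\ge4$ be a power of $2$, and let $d$ be an integer with $r\le d\le c\,n\,r^{-22-8q}$. Then there exist a pseudo-expectation $\pE$ of order $d$ and finitely-valued random vectors $X,Y$ in $\R^n$ such that
\begin{enumerate}
\item[(i)] the values of $X$ are standard basis vectors, and each value of $Y$ has length at most $2$ and at most $r$ nonzero coordinates;
\item[(ii)] $\E\pE|Y\cdot z|^p=r^{p/2-1}$ for all $p\ge1$;
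\item[(iii)] for every $\theta\in\R^n$,
\begin{alignat*}{2}
\E|X\cdot\theta|&\le C\E|Y\cdot\theta|+\frac C{n\sqrt r}\sum_j|\theta_j|&\qquad&\text{if }q=1,\\
\E|Y\cdot\theta|^q&\le C\E|X\cdot\theta|^q+\frac Cn\sum_j|\theta_j|^q&&\text{if }q>2.
\end{alignat*}
\end{enumerate}
\end{lemma}

The third lemma serves the upper bound. Let $p<2$, and let $V$ be $(p,k)$-decomposable. For each nonzero subspace $E$ of dimension at most $k$, fix a Euclidean unit sphere $S_E$ in $E^*$. There is exactly one even measure $\mu_E$ on $S_E$ satisfying \eqref{eq:dec}; see \cite{neyman}. If $E\subseteq F$ and $\dim F\le k$, then $\mu_E$ must therefore be the image of $|\ell_E|^p\mu_F(\dd\ell)$ under $\ell\mapsto\ell_E/|\ell_E|$, where $\ell_E$ is the restriction of $\ell$ to $E$. Thus
\begin{equation}\label{eq:cons}
\int g(\ell_E)\,\mu_F(\dd\ell)=\int g\,\dd\mu_E
\end{equation}
for all even, positively $p$-homogeneous Borel functions $g$ on $E^*$ that are nonnegative or $\mu_E$-integrable.

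\begin{lemma}\label{lem:ext}
In this setting, let $1\le\dim E\le k-2$. Then there is a linear contraction $T_E\colon V\to L_p(\mu_E)$, whose values are odd functions, such that $(T_Ex)(\ell)=\ell(x)$ for $x\in E$. In particular, $T_E$ is isometric on $E$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Fix a nonzero, real, even $C^\infty$ function $h_0$ supported in $[-\frac12,\frac12]$. The function $h(y):=\prod_{i=1}^kh_0(\sqrt k\,y_i)$ vanishes for $|y|>\frac12$, and its Fourier transform $\psi$ is real. Let $\nabla^j\psi\in(\R^k)^{\otimes j}$ be the tensor of all partial derivatives of order $j$, and set
\[
\Psi:=(\nabla^j\psi)_{j\ge0},\qquad f_0:=|\Psi|^2=\sum_{j\ge0}|\nabla^j\psi|^2 .
\]
We regard $\Psi$ as a map into the Hilbert space $\bigoplus_{j\ge0}(\R^k)^{\otimes j}$. Apart from a unimodular factor in each component, it is the Fourier transform of $h(y)(y^{\otimes j})_{j\ge0}$. On the ball $|y|\le\frac12$, each partial derivative of order $l\ge0$ of the map $y\mapsto(y^{\otimes j})_{j\ge0}$ has squared norm at most $\sum_{j\ge l}j^{2l}4^{l-j}$, which does not depend on $k$. In particular, $\Psi$ is well defined and entire. Its essential property is that
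\begin{equation}\label{eq:harnack}
|\nabla^l\Psi|^2=\sum_{j\ge l}|\nabla^j\psi|^2\le f_0\qquad\text{for all }l\ge0.
\end{equation}
Let $f$ be the average of $f_0/\int f_0$ over all rotations.

Let $m:=\lceil p/2\rceil$. By the Plancherel and Leibniz formulas, for each $i$,
\[
\int t_i^{2m}f_0(t)\,\dd t\le C(2\pi)^k\sum_{l\le m}\int(\partial_i^lh)^2\le Ck^m(2\pi)^k\int h^2\le Ck^m\int f_0 .
\]
Hence $\int|t|^{2m}f\le Ck^{2m}$. Rotation invariance now gives $\int t_1^{2m}f\le Ck^m$, and (i) follows.

The hypothesis on $L$ is unaffected by rotations of $\R^k$, so it suffices to prove (ii) for $f_0$. Fix $t$, put $\rho:=\sqrt n\,\|L\|$, and take the Taylor expansion
\[
\Psi(t-Lz)=\sum_{l\ge0}g_l(z),\qquad g_l(z)=\frac1{l!}\sum_{j_1,\dots,j_l\in[n]}a_{j_1\dots j_l}\,z_{j_1}\cdots z_{j_l}.
\]
The chain rule and \eqref{eq:harnack} give $\sum|a_{j_1\dots j_l}|^2\le\|L\|^{2l}f_0(t)$, whence $\sum|a_{j_1\dots j_l}|\le\rho^l\sqrt{f_0(t)}$. Since $|\pE z^S|\le1$,
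\[
|\pE(g_l\cdot g_{l'})|\le\frac{\rho^{l+l'}}{l!\,l'!}\,f_0(t).
\]
Also, $\pE|g_0+\dots+g_d|^2\ge0$, and all the pairs $(l,l')$ not included in this square have $l+l'>d$. Therefore
\[
\pE f_0(t-Lz)\ge-f_0(t)\sum_{j>d}\frac{(2\rho)^j}{j!}\ge-f_0(t)\sum_{j>d}\Big(\frac{2e\rho}{j}\Big)^j\ge-2^{-d}f_0(t).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:system}]
Let $U$ be the vector space with $r$ elements over the two-element field. For $v\in\R^U$, put
\[
(Hv)_w:=\frac1{\sqrt r}\sum_{u\in U}(-1)^{u\cdot w}v_u,\qquad a(v):=\Big(\frac1r\sum_u|v_u|^q\Big)^{1/q},\qquad b(v):=a(Hv).
\]
Let $(\alpha,\beta):=(a,b)$ if $q=1$, and $(\alpha,\beta):=(b,a)$ if $q>2$. Let $\kappa:=r^{-1/\max(q,2)}$. Since $H=H^{-1}$ has entries $\pm r^{-1/2}$, for the basis vectors $e_u$ and all $v$ one has
\begin{equation}\label{eq:ab}
\alpha(e_u)\le\beta(e_u)=\kappa,\qquad\beta(v)\ge\kappa\max_u|v_u|,\qquad\max(\alpha(v),\beta(v))\le\sqrt r\,a(v).
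\end{equation}

\emph{Step 1: a random system.}
Let $\Delta:=\lceil r^{8+4q}\rceil$ and $m:=\Delta n$. Call the pairs $(i,u)\in[m]\times U$ \emph{slots} and the sets $\{i\}\times U$ \emph{blocks}. Give each slot a label $J(i,u)\in[n]$ and a sign $\sigma(i,u)$, all independent and uniformly distributed. For $\theta\in\R^n$, let $\theta^i:=(\sigma(i,u)\theta_{J(i,u)})_{u\in U}$, and define the seminorms
\[
A(\theta):=\Big(\frac1m\sum_i\alpha(\theta^i)^q\Big)^{1/q},\qquad B(\theta):=\Big(\frac1m\sum_i\beta(\theta^i)^q\Big)^{1/q}.
\]
By Khinchin's inequality, the mean of $b(\theta^i)^q$ over the signs is within constant factors of $(|\theta^i|^2/r)^{q/2}$. The latter is at least $a(\theta^i)^q$ if $q=1$ and at most $a(\theta^i)^q$ if $q>2$. So in both cases
\begin{equation}\label{eq:mean}
\E A(\theta)^q\le C\E B(\theta)^q .
\end{equation}

The number of \emph{repetitions} in a set of slots is its cardinality minus the number of distinct labels in it. This number does not decrease when the set is enlarged. For $\tau\in\{\frac32,5\}$, put
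\[
\zeta_\tau:=\big(10e\Delta(er^2)^\tau\big)^{-1/(\tau-1)} .
\]
Let $1\le s\le\zeta_\tau n$, so that $er^2s\le n$. When the labels in $s$ given blocks are revealed one by one, each repeats an earlier one with conditional probability at most $rs/n$. So the probability that some $s$ blocks contain at least $\tau s$ repetitions is at most
\[
\binom ms\binom{rs}{\lceil\tau s\rceil}\Big(\frac{rs}n\Big)^{\lceil\tau s\rceil}\le\Big(\frac{e\Delta n}s\Big)^s\Big(\frac{er^2s}n\Big)^{\tau s}\le10^{-s}.
\]
Hence, with probability at least $7/9$, for both values of $\tau$,
\begin{equation}\label{eq:expand}
\text{any $s$ blocks, $1\le s\le\zeta_\tau n$, contain fewer than $\tau s$ repetitions.}
\end{equation}

Next, let $M:=\zeta_5^{-1/q}$. Each of $A(\theta)^q$ and $B(\theta)^q$ is an average of $r$ expressions $\frac1m\sum_i|w_i\cdot\theta|^q$, in each of which the $w_i$ are independent random vectors with $\E|w_i|^2=1$ and $\|w_i\|_{\ell_1}\le\sqrt r$. By symmetrization and the contraction principle \cite[Lemma~6.3 and Theorem~4.12]{LT}, the expected maximal deviation of such an expression from its mean, over $\theta\in[-M,M]^n$, is at most
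\[
4q(M\sqrt r)^{q-1}M\,\E\Big\|\frac1m\sum_i\vp_iw_i\Big\|_{\ell_1}\le4qM^qr^{(q-1)/2}\Delta^{-1/2}\le Cr^{-q/2}.
\]
Here the $\vp_i$ are independent random signs, and we used $M^q\le C\Delta^{1/4}r^{5/2}$. By Markov's inequality and \eqref{eq:mean}, we can now fix the labels and signs so that \eqref{eq:expand} holds and
\begin{equation}\label{eq:bounded}
A(\theta)\le CB(\theta)+Cr^{-1/2}\qquad\text{for all }\theta\in[-M,M]^n.
\end{equation}

For a uniformly chosen slot $(i,u)$, define $X$ and $Y$ by the identities $X\cdot\theta=\theta_{J(i,u)}$ and $Y\cdot\theta=(H\theta^i)_u$. Put $N:=\zeta_{3/2}n$. Since $\zeta_{3/2}\ge cr^{-22-8q}$, the constant in the hypothesis can be chosen so that $d\le N/4$. Then \eqref{eq:expand} shows that a single block has at most one repetition, and this gives (i).

\emph{Step 2: the pseudo-expectation.}
Let $\mathcal K$ consist of the subsets of $U$ with even cardinality and zero sum. It is a group under the symmetric difference $\triangle$, and its nonempty members have at least four elements. Call a set $Q$ of slots a \emph{derivation} if $\{u\colon(i,u)\in Q\}\in\mathcal K$ for each $i$. Let $s(Q)$ be the number of blocks meeting $Q$, let $\partial Q$ be the set of labels occurring in $Q$ an odd number of times, and let $\sigma(Q)$ be the product of the signs in $Q$. Both $\partial$ and $\sigma$ are homomorphisms on the group of derivations. A derivation $Q$ has at least $(|Q|-|\partial Q|)/2\ge2s(Q)-|\partial Q|/2$ repetitions. So \eqref{eq:expand} with $\tau=\frac32$ yields
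\begin{equation}\label{eq:boundary}
s(Q)\le N\quad\Longrightarrow\quad s(Q)\le|\partial Q|.
\end{equation}

Call $Q$ \emph{short} if $s(Q)\le N/2$. By \eqref{eq:boundary}, a short derivation is determined by $\partial Q$. Set $\pE z^S:=\sigma(Q)$ if $S=\partial Q$ for a short $Q$, and $\pE z^S:=0$ otherwise. For sets of size at most $d$, write $S\sim S'$ if $S\triangle S'=\partial Q$ for a short $Q$. If $Q$ and $Q'$ witness $S\sim S'$ and $S'\sim S''$, then \eqref{eq:boundary} gives $s(Q\triangle Q')\le2d\le N/2$. Thus $\sim$ is an equivalence relation. Choose a representative $S_0$ in each class, and put $\sigma_S:=\pE z^{S\triangle S_0}$ for $S\sim S_0$. The same argument shows that $\pE z^Sz^{S'}=\sigma_S\sigma_{S'}$ if $S\sim S'$, while $\pE z^Sz^{S'}=0$ otherwise. Therefore
\[
\pE\Big(\sum_{|S|\le d}g_Sz^S\Big)^2=\sum_{\text{classes }\mathcal C}\Big(\sum_{S\in\mathcal C}\sigma_Sg_S\Big)^2\ge0,
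\]
and $\pE$ is a pseudo-expectation of order $d$.

Fix a block $i$, and let $v_u:=\sigma(i,u)z_{J(i,u)}$. As $d\ge r$, the functional $\pE$ gives $v$ a true probability distribution. By construction, $\prod_{u\in K}v_u=1$ almost surely for all $K\in\mathcal K$. Now $\mathcal K$ is the annihilator of the space of affine functions on $U$, so almost surely $v_u\equiv\pm(-1)^{u\cdot w}$ for some $w$. Then $Hv$ has one coordinate equal to $\pm\sqrt r$ and all others zero. This proves (ii).

\emph{Step 3: the inequalities.}
Let $n_i(S)$ be the number of slots in block $i$ with labels in $S$. We claim that
\begin{equation}\label{eq:sparse}
\sum_i(n_i(S)-5)_+\le|S|\qquad\text{if }|S|\le\zeta_5n .
\end{equation}
Otherwise, there would be $s$ blocks, $1\le s\le|S|$, having together at least $5s+|S|$ slots with labels in $S$. They would contain at least $5s$ repetitions, contrary to \eqref{eq:expand}.

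Suppose that $\sum_j|\theta_j|^q=n$. Write $\theta=\xi+\eta$, where $\eta$ retains the coordinates of modulus greater than $M$; there are at most $\zeta_5n$ of them. Split $\eta^i=v^i+w^i$, where $v^i$ retains five coordinates of $\eta^i$ of largest modulus. By \eqref{eq:ab}, both $\alpha(v^i)$ and $\beta(v^i)$ are at most $5\kappa\max_u|\theta^i_u|\le5\beta(\theta^i)$. With $S_t:=\{j\colon|\eta_j|^q>t\}$, \eqref{eq:sparse} gives
\[
\sum_{i,u}|w^i_u|^q=\int_0^\infty\sum_i(n_i(S_t)-5)_+\,\dd t\le\int_0^\infty|S_t|\,\dd t\le n .
\]
Using \eqref{eq:ab} once more, we obtain
\[
\max(A(\eta),B(\eta))\le5B(\theta)+\sqrt r\,(\Delta r)^{-1/q}\le5B(\theta)+r^{-1/2}.
\]
Hence $B(\xi)\le6B(\theta)+r^{-1/2}$. Applying \eqref{eq:bounded} to $\xi$, we get
\[
A(\theta)\le A(\xi)+A(\eta)\le CB(\theta)+Cr^{-1/2}.
\]
By homogeneity, this implies (iii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ext}]
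Given $y\in V$, take any subspace $F\supseteq E+\R y$ with $\dim F\le k$. Let $\nu_y$ be the image under $\ell\mapsto\ell_E/|\ell_E|$ of the signed measure $|\ell_E|^{p-1}\ell(y)\mu_F(\dd\ell)$ on $\{\ell_E\ne0\}$. It is odd and absolutely continuous with respect to $\mu_E$. Let $T_Ey$ be its density. If $\varphi$ is a bounded odd Borel function on $S_E$, extended to $E^*$ with positive homogeneity of degree $p-1$ and $\varphi(0)=0$, then
\begin{equation}\label{eq:TE}
\int\varphi\,T_Ey\,\dd\mu_E=\int\varphi(\ell_E)\,\ell(y)\,\mu_F(\dd\ell).
\end{equation}
The last integrand is even, is $p$-homogeneous, and depends only on the restriction of $\ell$ to $E+\R y$. So, by \eqref{eq:cons}, $T_Ey$ does not depend on $F$. Since $\dim E\le k-2$, one $F$ can serve any two given vectors, and therefore $T_E$ is linear. By H\"older's inequality and \eqref{eq:cons}, the modulus of \eqref{eq:TE} is at most $\|y\|\,\|\varphi\|_{L_{p'}(\mu_E)}$, where $1/p+1/p'=1$. Hence $\|T_Ey\|\le\|y\|$. For $y\in E$, take $F=E$.
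\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{th:main}]
Let $q:=1$ if $p<2$, and $q:=p$ if $p>2$. Since $L_p$ embeds isometrically into $L_1$ for $p<2$, we have $c_q(V)\le c_p(V)$ in both cases. So it is enough to find a $(p,k)$-decomposable $V$ of dimension $n$ with $c_q(V)\ge c(n/k)^\gamma$.

Let $c_0>0$ be a small constant, and let $r$ be the largest power of $2$ with $r^{45+16q}\le c_0n/k$. We may assume that $r\ge4$, since otherwise $n/k$ is bounded and a Euclidean space will do. Put $R:=\sqrt{kr}$ and $d:=\lceil12R\sqrt n\rceil$. Then $r\le d\le13\sqrt{c_0}\,n\,r^{-22-8q}$, so Lemma~\ref{lem:system} provides $\pE$, $X$ and $Y$. Let $\xi$ have the density $f$ of Lemma~\ref{lem:smooth}, and let $\eta:=\xi_1/R$. Then $\eta$ is symmetric and $\E|\eta|^p\le Cr^{-p/2}$. For $x\in\R^n$, define
\begin{equation}\label{eq:norm}
\|x\|^p:=\pE\E\big|x\cdot z+|x|\eta\big|^p+|x|^p\E|\eta|^p .
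\end{equation}

Take any $k$-dimensional subspace $E$. Let $P\colon\R^n\to\R^k$ be the orthogonal projection onto $E$ followed by a Euclidean isometry. For $x\in E$ we have $x\cdot z=Px\cdot Pz$, and $|x|\eta$ is distributed as $Px\cdot\xi/R$. Therefore
\[
\|x\|^p=R^{-p}\int_{\R^k}|Px\cdot t|^p\,\big[\pE f(t-RPz)+f(t)\big]\,\dd t,\qquad x\in E.
\]
By Lemma~\ref{lem:smooth}, the expression in brackets is at least $f(t)/2$. So \eqref{eq:norm} defines a norm on $E$, and this norm has an additive decomposition. Because $k\ge2$, it follows that $V:=(\R^n,\|\cdot\|)$ is a normed space, and it is $(p,k)$-decomposable.

If $x$ has at most $r$ nonzero coordinates, then $\pE$ acts in \eqref{eq:norm} as a true expectation, so that
\[
\pE|x\cdot z|^p\le\|x\|^p\le C\pE|x\cdot z|^p+C|x|^pr^{-p/2}.
\]
By parts (i) and (ii) of Lemma~\ref{lem:system}, and since $-p/2\le p/2-1$, this gives
\begin{equation}\label{eq:values}
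1\le\|e_j\|\le C\quad(j\in[n]),\qquad r^{p/2-1}\le\E\|Y\|^p\le Cr^{p/2-1}.
\end{equation}
Now let $T\colon V\to L_q$ satisfy $\|x\|\le\|Tx\|\le D\|x\|$. Apply Lemma~\ref{lem:system}(iii) to $\theta=((Te_j)(\omega))_{j\in[n]}$ and integrate in $\omega$. In view of \eqref{eq:values}, the result is
\begin{alignat*}{2}
1&\le\E\|X\|\le CD\big(\E\|Y\|+r^{-1/2}\big)\le CDr^{1/2-1/p}&\qquad&\text{if }p<2,\\
r^{p/2-1}&\le\E\|Y\|^p\le CD^p&&\text{if }p>2.
\end{alignat*}
In both cases, $D\ge cr^{|1/p-1/2|}\ge c(n/k)^\gamma$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:main}]
Let $V$ be $n$-dimensional and $(p,k)$-decomposable. John's theorem gives $c_p(V)\le\sqrt n$, so we may assume that $k\ge4$. By a theorem of Lindenstrauss and Pe{\l}czy\'nski \cite[Theorem~7.3]{LP}, $c_p(V)\le D$ provided that $\sum\|x_i\|^p\le D^p\sum\|y_j\|^p$ for all finite families in $V$ such that
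\begin{equation}\label{eq:dom}
\sum_i|\ell(x_i)|^p\le\sum_j|\ell(y_j)|^p\qquad\text{for all }\ell\in V^*.
\end{equation}
Fix two such families of nonzero vectors. Adding an arbitrarily small multiple of a basis to both, we may assume that each spans $V$. Integration of \eqref{eq:dom} shows that
\begin{equation}\label{eq:contr}
\sum\|Tx_i\|^p\le\sum\|y_j\|^p\qquad\text{for every linear contraction $T$ from $V$ to an $L_p$ space.}
\end{equation}
We shall use Lewis's theorem \cite{lewis}: for any finite spanning family of nonzero vectors $v_i$, there is an inner product on $V$ such that
\begin{equation}\label{eq:lewis}
\sum_i|v_i|^{p-2}(v_i\cdot x)\,v_i=x\quad(x\in V),\qquad\text{and hence}\quad\sum_i|v_i|^p=n.
\end{equation}

\emph{Case $p=1$.}
Reis and Rothvoss \cite{RR} proved that for any finite family $(a_i)$ in $\R^{n+1}$ there are weights $s_i\ge0$, at most $Cn$ of them nonzero, with
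\[
\tfrac12\sum|a_i\cdot t|\le\sum s_i|a_i\cdot t|\le\tfrac32\sum|a_i\cdot t|\qquad\text{for all }t.
\]
Apply this to $a_i=(x_i,\|x_i\|)$, and replace $x_i$ by $\frac23s_ix_i$. This preserves \eqref{eq:dom} and retains at least a third of $\sum\|x_i\|$. So we may assume that there are at most $Cn$ vectors $x_i$. Split them into at most $Cn/k$ groups of size at most $k-2$. By Lemma~\ref{lem:ext} and \eqref{eq:contr}, the sum of the norms in each group is at most $\sum\|y_j\|$. Thus $c_1(V)\le Cn/k$.

\emph{Case $1<p<2$.}
Scale both families so that $\sum\|x_i\|^p=n$, and write $\sum\|y_j\|^p=n\delta^p$. We must show that $1/\delta\le C(n/k)^{1/p}$. Take the inner product \eqref{eq:lewis} for the family $(x_i)$, and put
\[
u_i:=x_i/|x_i|,\qquad\lambda_i:=|x_i|^p+\|x_i\|^p.
\]
Let $Z$ equal $\lambda_i^{-1/p}x_i$ with probability $\lambda_i/(2n)$. Since $\lambda_i^{1-2/p}\le|x_i|^{p-2}$,
\begin{equation}\label{eq:Z}
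|Z|\le1,\qquad\|Z\|\le1,\qquad\E\|Z\|^p=\tfrac12,\qquad\E(u_i\cdot Z)^2\le\frac1{2n}.
\end{equation}
Let $s:=\lfloor k/2\rfloor\le k-2$, and let $Z_1,\dots,Z_{2s}$ be independent copies of $Z$. Let $E$ be the span of the first $s$ of them, and $F$ the span of all of them.

Write $(T_Ex)(\ell)=\hat\ell(x)$, where $\hat\ell\in V^*$ is an odd Borel function of $\ell\in S_E$. Extend this function to $E^*$ by homogeneity of degree one, and then to $F^*$ by composing with $\ell\mapsto\ell_E$. By \eqref{eq:cons}, $\int|\hat\ell(x)|^p\mu_F(\dd\ell)=\|T_Ex\|^p$ for $x\in V$, and $\hat\ell=\ell$ on $E$ for $\mu_F$-almost all $\ell$. Put
\[
\varphi_a(\ell):=|\ell(Z_a)|^{p-1}\operatorname{sign}\ell(Z_a),\qquad W:=\sum_{a=1}^s(\varphi_aZ_a-\varphi_{s+a}Z_{s+a}).
\]
Each $\varphi_a$ has norm at most $1$ in $L_{p'}(\mu_F)$. Hence
\begin{equation}\label{eq:ghost}
\sum_{a=1}^s\|Z_a\|^p\le\int\hat\ell(W)\,\dd\mu_F+\sum_{a=1}^s\|T_EZ_{s+a}\|.
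\end{equation}
As $Z_{s+a}$ is independent of $E$, \eqref{eq:contr} gives $\E\|T_EZ_{s+a}\|^p\le\delta^p/2$. Next, by \eqref{eq:lewis}, $\hat\ell(W)=\sum_i\hat\ell(x_i)|x_i|^{p-1}(u_i\cdot W)$. So H\"older's inequality and \eqref{eq:contr} yield
\begin{equation}\label{eq:holder}
\int\hat\ell(W)\,\dd\mu_F\le n^{1/p}\delta\Big(\sum_i|x_i|^p\int|u_i\cdot W|^{p'}\dd\mu_F\Big)^{1/p'}.
\end{equation}
Interchanging $Z_a$ and $Z_{s+a}$ preserves $F$ and the joint distribution, and reverses the sign of the $a$th summand of $W$. We may therefore insert independent random signs in $W$. By Khinchin's inequality and the triangle inequality in $L_{p'/2}(\mu_F)$,
\[
\E\int|u_i\cdot W|^{p'}\dd\mu_F\le C\E\Big(\sum_{a=1}^{2s}(u_i\cdot Z_a)^2\Big)^{p'/2}\le\frac{Cs}n .
\]
The last step is Rosenthal's inequality for independent $[0,1]$-valued variables, whose means here sum to at most $s/n\le1$ by \eqref{eq:Z}. Taking expectations in \eqref{eq:ghost} and \eqref{eq:holder}, we get $s/2\le C\delta n^{1/p}s^{1/p'}+s\delta$. Hence $1/\delta\le C(n/s)^{1/p}$, as required.

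\emph{Case $p>2$.}
The inequality $\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2(p-1)\|y\|^2$ holds in $L_p$ \cite{BCL}, and so in $V$. By induction and the equivalence of Gaussian moments, $\E\|\sum g_jv_j\|^p\le C(\sum\|v_j\|^2)^{p/2}$ for $v_j\in V$ and independent standard normal $g_j$. Take the inner product \eqref{eq:lewis} for the family $(y_j)$. Then $G:=\sum g_j|y_j|^{p/2-1}y_j$ is a standard Gaussian vector, and H\"older's inequality gives
\[
\E\|G\|^p\le C\Big(\sum|y_j|^{p-2}\|y_j\|^2\Big)^{p/2}\le Cn^{p/2-1}\sum\|y_j\|^p .
\]
Let $Sy:=\frac1k\sum_{a=1}^k(G_a\cdot y)G_a$, with independent copies $G_a$ of $G$. Then $\E Sy=y$. Moreover, $Sy$ is distributed as $\rho^2y+\rho k^{-1/2}|y|G'$, where $G'$ is the projection of $G$ onto $y^\perp$ and $k\rho^2$ is an independent chi-square variable with $k$ degrees of freedom. Since $\E\|G'\|^p\le\E\|G\|^p$ by Jensen's inequality,
\[
\E\|Sy\|^p\le C\|y\|^p+Ck^{-p/2}|y|^p\E\|G\|^p .
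\]
The families $(Sx_i)$ and $(Sy_j)$ satisfy \eqref{eq:dom} and lie in a subspace of dimension at most $k$, where \eqref{eq:dec} is available. Consequently,
\[
\sum\|x_i\|^p\le\E\sum\|Sx_i\|^p\le\E\sum\|Sy_j\|^p\le C(n/k)^{p/2}\sum\|y_j\|^p.\qedhere
\]
\end{proof}

For polyhedral norms, three vectors do suffice to recognize subspaces of $L_1$: Witsenhausen \cite{wits} showed that such a norm has an additive decomposition with exponent $1$ as soon as it satisfies Hlawka's inequality. For general norms, Weil \cite{weil} constructed spaces that do not embed isometrically into $L_1$ although all their proper subspaces do. Neyman \cite{neyman} proved that no finite list of norm inequalities characterizes isometric embeddability into $L_p$ when $p\ne2$. These results exclude distortion $1$, but they leave room for a universal bound on the distortion. Theorem~\ref{th:main} excludes such a bound whenever $n/k\to\infty$. It also shows that examples with $k=n-1$, such as Weil's, must have bounded distortion. The corresponding question for subsets of finite metric spaces was studied in \cite{ALNRRV,CMM}; there the local hypothesis concerns $k$ points rather than a whole subspace.

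Several ingredients of the proof come from elsewhere. Step~2 in the proof of Lemma~\ref{lem:system} is the construction of Grigoriev \cite{grig} and Schoenebeck \cite{schoen}, in the form for linear codes used by Tulsiani \cite{tuls}. Pseudo-expectations of this origin were applied to $2\to4$ operator norms in \cite{HNW}. Lemma~\ref{lem:smooth} is close in spirit to the dual form of Reznick's theorem \cite{rez} on positive polynomials. It gives a pointwise bound on a density, however, and this is what permits exact decompositions for all $p$. Averaging over random operators of low rank, used above for $p>2$, is a familiar way to estimate Euclidean distortion; compare \cite{FLM}.

\begin{remark}
The exponents in \eqref{eq:main} do not match, and the exact order of $D_p(n,k)$ is not determined here. The recent preprint \cite{RR} is used only for the upper bounds with $p=1$. Talagrand's theorem \cite{tal} in its place gives those bounds with $n\log n$ instead of $n$.
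\end{remark}

\section{Applications}

In infinite dimensions, Theorem~\ref{th:main} shows that $p=2$ is the only finite exponent for which subspaces of a fixed dimension can certify embeddability into $L_p$, even if an arbitrary distortion is allowed.

\begin{corollary}\label{cor:inf}
For each $p\in[1,\infty)\setminus\{2\}$ there is a separable Banach space that has an equivalent $(p,k)$-decomposable norm for every $k$, but is not isomorphic to a subspace of $L_p$. If $p<2$, it can be chosen not to be isomorphic to a subspace of $L_1$ either.
\end{corollary}

Indeed, for $j\ge2$ let $V_j$ be the space constructed above with $(n,k)=(j^2,j)$, and let $V$ be the $\ell_p$-sum of the $V_j$. The distortion of $V_j$ is at least $cj^\gamma$, which rules out the embeddings in question. Given $k$, replace the norms of the finitely many $V_j$ with $j<k$ by Euclidean ones. A subspace of dimension at most $k$ lies in the $\ell_p$-sum of its coordinate projections, and each of these now embeds isometrically into $L_p$.

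Thus no collection of inequalities that are valid in $L_p$ and involve a bounded number of vectors can imply isomorphic embeddability into $L_p$, whether the collection is finite or infinite. For instance, take $1<p<2$ and $k\ge3$. The resulting space is uniformly convex and $(1,k)$-decomposable. As in \cite{pinelis}, it therefore satisfies Hlawka's inequality, and also the Buja--Logan--Reeds--Shepp inequality $\E\|X-Y\|\le\E\|X+Y\|$ for all independent identically distributed $X,Y$ taking at most $k$ values. Yet it is not isomorphic to a subspace of $L_1$.

\stars

Nevertheless, the step from dimension two to dimension three already has an isomorphic consequence, in the form of a Khinchin-type inequality.

\begin{proposition}\label{prop:cotype}
If $V$ is $(1,3)$-decomposable, $x_1,\dots,x_m\in V$, and $\vp_1,\dots,\vp_m$ are independent uniform signs, then
\begin{equation}\label{eq:cotype}
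\E\Big\|\sum\vp_jx_j\Big\|\ge\frac{\sqrt2}\pi\Big(\sum\|x_j\|^2\Big)^{1/2}.
\end{equation}
\end{proposition}

\begin{proof}
Let $t,s,s_1,\dots,s_m$ be independent and uniform on $[0,2\pi]$. For $0\le\rho\le1$, Parseval's identity for $(1+\rho e^{is})^{1/2}$ gives $\E|1+\rho e^{is}|\ge1+\rho^2/4$. Since $\E|\zeta+we^{is}|$ is symmetric in $|\zeta|$ and $|w|$, it follows that
\[
\E|\zeta+we^{is}|\ge(|\zeta|^2+|w|^2/2)^{1/2}\qquad\text{for all complex }\zeta,w.
\]
Let $N(x,y):=\E\|x\cos t+y\sin t\|$. If $\mu$ is a measure as in \eqref{eq:dec} for the span of $x,y,v$, then $N(x,y)=\frac2\pi\int|\ell(x)+i\ell(y)|\,\mu(\dd\ell)$, and likewise for every other pair in this span. So the last display and Minkowski's inequality give
\[
\E N(x+v\cos s,\,y+v\sin s)\ge\Big(N(x,y)^2+\frac2{\pi^2}\|v\|^2\Big)^{1/2}.
\]
The right side is an increasing convex function of $N(x,y)$. By induction and Jensen's inequality, the right side of \eqref{eq:cotype} is therefore at most
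\[
\E N\Big(\sum x_j\cos s_j,\sum x_j\sin s_j\Big)=\E\Big\|\sum x_j\cos(s_j-t)\Big\|.
\]
The variables $\cos(s_j-t)$ are independent, symmetric and bounded by $1$, so the contraction principle completes the proof.
\end{proof}

The scalar inequality used here underlies the complex uniform convexity of $L_1$ \cite{DGT}; the point is that each step of the induction involves only three real vectors. A related lower bound for second differences of norms on subspaces of $L_1$ is given in \cite{lonke}. By Proposition~\ref{prop:cotype}, spaces without cotype $2$, such as $c_0$ and $\ell_q$ with $q>2$, have no equivalent $(1,3)$-decomposable norm.

\stars

Finally, recall that a zonoid is a limit of Minkowski sums of segments. An origin-symmetric convex body is a zonoid exactly when its support function has an additive decomposition with exponent $1$. Restricting the support function to a subspace corresponds to projecting the body orthogonally onto that subspace.

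\begin{corollary}
Let $2\le k\le n$, and consider the origin-symmetric convex bodies $K\subset\R^n$ all of whose $k$-dimensional orthogonal projections are zonoids.
\begin{enumerate}
\item[(i)] For every such $K$, some origin-symmetric zonoid $Z$ satisfies $K\subseteq Z\subseteq C\sqrt{n/k}\,K$.
\item[(ii)] For some such $K$, inclusions $K\subseteq Z\subseteq DK$ with an origin-symmetric zonoid $Z$ require $D\ge c\,(n/k)^{1/122}$.
\end{enumerate}
\end{corollary}

Part (ii) is the lower bound of Theorem~\ref{th:main} for $p=1$. For (i), return to the case $p=1$ of the proof of the upper bound, at the point where $k\ge4$ and there are at most $Cn$ vectors $x_i$. This time, split them into at most $k-2$ groups of size at most $Cn/k$. By Proposition~\ref{prop:cotype} and the Cauchy--Schwarz inequality, one can form a signed sum $v_a$ of each group so that
\[
\sum_a\|v_a\|\ge c\sqrt{k/n}\,\sum_i\|x_i\|.
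\]
Let $E$ be the span of the $v_a$. Then Lemma~\ref{lem:ext} and \eqref{eq:contr} give
\[
\sum_a\|v_a\|=\sum_a\|T_Ev_a\|\le\sum_i\|T_Ex_i\|\le\sum_j\|y_j\|.
\]
Hence $D_1(n,k)\le C\sqrt{n/k}$, which is (i).

\end{document}
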